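# A Short Proof of the Error Bound for Multi-task Quantile Regression under the Transnormal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence rate obtained by Fan, Xue & Zou (2016) for plug-in conditional quantiles under the transnormal model. One beta integral bounds the mean squared error of an estimated normal score. This replaces the truncation of the predictors and the uniform concentration bound for estimated transformations used in the original proof. Apart from moment inequalities and the normal tail bound, we need only Hoeffding's inequality for a binomial count. The original statement is false without further conditions, and we show by example that none of those we add can be deleted. The rate is unchanged. The result covers all predictor dimensions reached by the original argument, and also a nearly exponential number of random predictors.

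**Key Words:** Copula model; Normal score; Quantile regression; Sample quantile; Schur complement.

## 1 Introduction

Suppose that a response vector $y\in\mathbb R^{q_0}$ is to be predicted from $z\in\mathbb R^{p_0}$ using $n$ observations, where both dimensions may grow with $n$. In the transnormal model of Lin & Jeon (2003), unknown increasing transformations of the coordinates make $(z,y)$ jointly normal. Fan, Xue & Zou (2016), henceforth FXZ, noted that the vector $Q_\tau(y|z)$ of conditional $\tau$-quantiles then has a closed form. Their main result (Theorem 2, which rests on their Theorem 1) bounds the error of the plug-in estimator:

$$
\|\hat Q_\tau(y|z)-Q_\tau(y|z)\|_{\max}=O_P\Big(\frac{r_n}{M}\Big),\qquad
r_n=\sqrt{\frac{\log q_0}{n}}+\sqrt{\frac{\log n\log p_0}{n^\kappa}}+\xi_{n,p}\sqrt{\log n}. \tag{1}
$$

Here $\kappa\in(0,1)$, $\xi_{n,p}$ is the error rate of the estimated correlation matrix, and $M$ is a local lower bound on the densities of the responses.

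The main difficulty is that the transformations are poorly estimated in the tails. One line of work handles this through exponential bounds on an expanding interval; see Liu et al. (2009), Mai & Zou (2013) and Zhao & Wegkamp (2014). FXZ follow this route. They truncate the predictors and invoke a uniform bound of Mai & Zou. They then treat the responses with a quantile inequality from Serfling (1980) and a differentiation of the inverse transformation. We know of no other proof of (1). The closest result is that of Cai & Zhang (2015), for one response and a fixed predictor away from the tails.

A second line of work compares rank scores with their latent variables in mean square, an idea that goes back to Hájek (1961). For normal samples the sharp order is $(\log\log n)/n$ (Bobkov & Ledoux 2019, Berthet & Fort 2020), and Zhao (2026) uses this to study normal-score correlation matrices.

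In this paper we apply the second idea to prediction. The cruder order $(\log n)/n$ is enough, and it follows from the variance of a beta distribution. No truncation or uniform approximation of the predictors' transformations is then needed. Two standard devices shorten the rest. Monotonicity of the Schur complement (Anderson 1971) replaces the expansion of the conditional variance. Comparing quantiles on the probability scale replaces both the quantile inequality and the differentiation.

The bound (1) cannot be proved exactly as FXZ state it, because it fails in simple normal models with $p_0=q_0<n$. Their union bound requires $p_0\Pr\{|N(0,1)|>\sqrt{(1-\kappa)\log n}\}\to0$, which their hypotheses do not imply. Their proof also treats two matrix norms as constants. We prove (1) under a condition weaker than these two requirements, and we exclude two degenerate cases in which it also fails.

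Section 2 recalls the estimator and Section 3 states the results. Appendix A contains the proofs and Appendix B the counterexamples.

## 2 Model and method

### 2.1 The conditional quantile

Let $x=(z',y')'$ and $p=p_0+q_0$, with $p_0\ge2$. The model states that
$$f(x)=(g(z)',h(y)')'\sim N_p(0,\Sigma),$$
where $\Sigma$ is a correlation matrix and each $f_j$ is an increasing bijection from an open interval onto $\mathbb R$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The $j$-th coordinate of $x$ has distribution function $F_j=\Phi\circ f_j$. For the responses we write $G_j=F_{p_0+j}$, with density $\psi_j$. Put

$$
B=\Sigma_{yz}\Sigma_{zz}^{-1},\qquad \mu=Bg(z),\qquad S=\Sigma_{yy}-B\Sigma_{zy}.
$$

Given $z$, the vector $h(y)$ is $N(\mu,S)$. For fixed $\tau\in(0,1)$, the coordinates of $Q_\tau(y|z)$ are therefore

$$
Q_j=G_j^{-1}(\Phi(L_j)),\qquad L_j=\mu_j+\Phi^{-1}(\tau)\sqrt{S_{jj}}. \tag{2}
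$$

### 2.2 The plug-in estimator

The sample $x_1,\dots,x_n$ consists of independent copies of $x$, and $z$ is a new observation independent of it. Let $\tilde F_j$ and $\tilde G_j$ be the empirical distribution functions. Let $\hat F_j$ be $\tilde F_j$ Winsorized to $[n^{-2},1-n^{-2}]$, and set $\hat g_j=\Phi^{-1}\circ\hat F_j$.

Let $\hat\Sigma$ be a symmetric estimator computed from the sample. Define $\hat B,\hat\mu,\hat S,\hat L$ by substituting $\hat\Sigma$ and $\hat g$ above. The estimator $\hat Q_\tau(y|z)$ has as coordinates the sample quantiles

$$
\hat Q_j=\inf\{t:\tilde G_j(t)\ge\Phi(\hat L_j)\}.
$$

**Remark 1.** FXZ print (2) without the square root. Our proofs apply to either version.

## 3 Theoretical properties

For a matrix, $\|\cdot\|_{\ell_1}$, $\|\cdot\|_{\ell_2}$ and $\|\cdot\|_{\ell_\infty}$ are the operator norms. For a vector, $\|\cdot\|_{\max}$ is the largest absolute entry. The letters $c$ and $C$ denote positive constants. The following hypotheses are those of FXZ.

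**(C1)** The eigenvalues of $\Sigma$ lie in $[\varepsilon_0,1/\varepsilon_0]$ for a fixed $\varepsilon_0>0$, and $n^\kappa\gg\log n\log p_0$ for a fixed $\kappa\in(0,1)$. Moreover $\|\hat\Sigma-\Sigma\|_{\ell_1}=O_P(\xi_{n,p})$ with $\xi_{n,p}=o((\log n)^{-1/2})$.

### 3.1 Prediction at a new observation

Put
$$
d_n=n^{1-\kappa}\log p_0,\qquad a_n=\sqrt{\frac{d_n\log n}{n}},\qquad \varphi=\max\big(\|\Sigma_{zz}^{-1}\|_{\ell_\infty},\|\Sigma_{yz}\|_{\ell_\infty}\big).
$$
Thus $a_n$ is the middle term of $r_n$, and (C1) gives $a_n\to0$ and $d_n=o(n)$. We need one of the two dimensions to be moderate.

**(C2)** Either (a) $p_0=O(d_n)$, or (b) $q_0=O(d_n)$ and $\varphi=O(1)$.

The original argument needs $\varphi=O(1)$ together with a bound on $p_0$ stronger than (a). Case (a) dispenses with $\varphi$. Case (b) allows every $p_0$ permitted by (C1).

The following lemma is the only accuracy bound for $\hat g$ that we need.

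**Lemma 1.** *Let $w=\hat g(z)-g(z)$. There is an absolute constant $C$ such that $\mathbb E w_k^2\le C(\log n)/n$ for all $k\le p_0$ and $n\ge2$.*

From it we obtain Theorem 1 of FXZ.

**Theorem 1.** *Under (C1) and (C2),*

*(i) $\|\hat\mu-\mu\|_{\max}=O_P(a_n+\xi_{n,p}\sqrt{\log n})$;*

*(ii) $\|\hat S-S\|_{\ell_2}=O_P(\xi_{n,p})$.*

We now turn to the quantiles. If $\log q_0=o(n)$, then $r_n\to0$, and we may choose any sequence $c_n$ with $r_n\ll c_n\le1$. Define

$$
l_j=\max(|L_j|,c_n),\qquad \mathcal I_j=[h_j^{-1}(-2l_j),\,h_j^{-1}(2l_j)],\qquad M=\min_{j\le q_0}\inf_{t\in\mathcal I_j}\psi_j(t).
$$

**Theorem 2.** *Under (C1), (C2) and $\log q_0=o(n)$,*

*(i) $\max_j|G_j(\hat Q_j)-G_j(Q_j)|=O_P(r_n)$;*

*(ii) $M\,\|\hat Q_\tau(y|z)-Q_\tau(y|z)\|_{\max}=O_P(r_n)$.*

**Remark 2.** Part (ii) is (1), the three-term bound at which the proof of Theorem 2 in FXZ arrives. Rates for their two covariance estimators follow by inserting the corresponding $\xi_{n,p}$. Their results for those estimators already assume $\log p=o(n)$.

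**Remark 3.** The floor $c_n$ replaces the step in FXZ where $|L_j|$ is taken to dominate the estimation error. It has no effect when $\min_j|L_j|\ge c_n$. FXZ print the left endpoint as $-h_j^{-1}(2|L_j|)$, while their proof uses $h_j^{-1}(-2|L_j|)$; the two agree for margins symmetric about zero. They also adjoin $[-2|L_j|,2|L_j|]$ to $\mathcal I_j$, which can only weaken the bound.

**Remark 4.** If $\varphi=O(1)$ and both dimensions are large, the theorems still apply to any prescribed set of $O(d_n)$ responses.

### 3.2 Prediction at a fixed point

Both dimensions may be nearly exponential if the predictor is fixed and not too extreme.

**Theorem 3.** *In place of (C2), assume that $\varphi=O(1)$ and that $z$ is nonrandom with $\|g(z)\|_{\max}\le\sqrt{2(1-\kappa)\log n}$. Then Theorem 1 and Theorem 2(i) hold. Theorem 2(ii) holds for the maximum over those $j$ with $\hat Q_j\in\mathcal I_j$. It holds for the maximum over all $j$ if $\exp(2\|L\|_{\max}^2)\log(nq_0)=o(n)$.*

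### 3.3 Necessity of the conditions

The next result shows that none of our additions to Theorem 2 can be deleted, and that the exponent $1-\kappa$ in (C2) is sharp. Each example also contradicts (1) with $M$ defined as in FXZ.

**Proposition 1.** *Theorem 2(ii) becomes false after any one of the following changes:*

*(i) (C2) is replaced by $\varphi=O(1)$ and $p_0=q_0=\lceil n^\beta\rceil$, for any $\beta\in(1-\kappa,1)$;*

*(ii) $\varphi=O(1)$ is deleted from (C2)(b);*

*(iii) $\log q_0=o(n)$ is deleted, with $c_n=1$;*

*(iv) $c_n$ is set to zero.*

## Appendix A: Technical Proofs

We use the tail bound $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$. With the Winsorization it gives

$$
\|\hat g(z)\|_{\max}\le2\sqrt{\log n}. \tag{3}
$$

We also use Hoeffding's (1963) inequality: if $nV\sim\mathrm{Bin}(n,u)$, then $\Pr(|V-u|>t)\le2e^{-2nt^2}$.

### Proof of Lemma 1

The tail bound gives $(\Phi^{-1})'(s)\le\sqrt{\pi/2}\,/\{s(1-s)\}$. By the Cauchy–Schwarz inequality, for $u,v\in(0,1)$,

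$$
\{\Phi^{-1}(v)-\Phi^{-1}(u)\}^2\le\frac\pi2\int_u^v\frac{ds}{s^2}\int_u^v\frac{ds}{(1-s)^2}=\frac\pi2\,\frac{(v-u)^2}{u(1-u)\,v(1-v)}. \tag{4}
$$

The variable $U=F_k(z_k)$ is uniform. Given $U$, the count $N=n\tilde F_k(z_k)$ is $\mathrm{Bin}(n,U)$. For $0<m<n$,

$$
\begin{aligned}
\mathbb E\Big[\frac{(U-m/n)^2}{U(1-U)};\,N=m\Big]
&=\binom nm\int_0^1\Big(u-\frac mn\Big)^2u^{m-1}(1-u)^{n-m-1}\,du\\
&=\frac{n}{m(n-m)}\operatorname{Var}\{\mathrm{Beta}(m,n-m)\}=\frac1{n(n+1)}.
\end{aligned}
$$

Winsorization is inactive for these $m$, so (4) with $v=m/n$ yields

$$
\mathbb E[w_k^2;\,0<N<n]\le\frac{\pi}{2(n+1)}\sum_{m=1}^{n-1}\frac{n}{m(n-m)}=\frac{\pi}{n+1}\sum_{m=1}^{n-1}\frac1m .
$$

The event $N\in\{0,n\}$ has probability $2/(n+1)$. Write $Z=g_k(z_k)$. By (3), $w_k^2\le16\log n+4Z^2I\{|Z|>2\sqrt{\log n}\}$. By Cauchy–Schwarz, this event therefore contributes at most $32(\log n)/(n+1)+4\sqrt3/n$. $\square$

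### Proof of Theorem 1

Let $\Delta=\hat\Sigma-\Sigma$ and $\delta=\|\Delta\|_{\ell_1}=O_P(\xi_{n,p})=o_P(1)$. Since $\Delta$ is symmetric, it and each of its blocks have $\ell_2$ and $\ell_\infty$ norms at most $\delta$. We may work on the event $\theta:=\delta/\varepsilon_0<1$.

*The variance.* We have $(1-\theta)\Sigma\preceq\hat\Sigma\preceq(1+\theta)\Sigma$. Also $v'Sv=\min_u(u',v')\Sigma(u',v')'$, and likewise for $\hat S$. Minimizing over $u$ gives

$$
(1-\theta)S\preceq\hat S\preceq(1+\theta)S. \tag{5}
$$

This proves (ii), because $\|S\|_{\ell_2}\le1/\varepsilon_0$.

*The mean.* The equations $\hat B\hat\Sigma_{zz}=\hat\Sigma_{yz}$ and $B\Sigma_{zz}=\Sigma_{yz}$ give $\hat B-B=(\Delta_{yz}-\hat B\Delta_{zz})\Sigma_{zz}^{-1}$. In either the $\ell_2$ or the $\ell_\infty$ norm, it follows that
$$\|\hat B-B\|\le\delta\|\Sigma_{zz}^{-1}\|\,(1+\|B\|+\|\hat B-B\|).$$
Since $\delta=o_P(1)$, the last term can be absorbed on the left. Hence

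$$
\|\hat B-B\|_{\ell_2}=O_P(\xi_{n,p}),\qquad\text{and}\quad\|\hat B-B\|_{\ell_\infty}=O_P(\xi_{n,p})\ \text{ if }\varphi=O(1). \tag{6}
$$

In case (b), write

$$
\hat\mu-\mu=(\hat B-B)\hat g(z)+Bw. \tag{7}
$$

The first term is $O_P(\xi_{n,p}\sqrt{\log n})$ by (3) and (6). For the second, Minkowski's inequality and Lemma 1 give
$$\mathbb E\|Bw\|_{\max}^2\le q_0\|B\|_{\ell_\infty}^2\max_k\mathbb Ew_k^2=O(a_n^2).$$

In case (a), write instead $\hat\mu-\mu=\hat Bw+(\hat B-B)g(z)$. The first term is $O_P(a_n)$, because $\|\hat B\|_{\ell_2}=O_P(1)$ and $\mathbb E\|w\|_{\ell_2}^2=O(a_n^2)$ by Lemma 1.

Given the sample, the second term is a centered normal vector. Its covariance $\Gamma$ has rank at most $p_0$, and $\gamma:=\|\Gamma\|_{\ell_2}=O_P(\xi_{n,p}^2)$. Since $n^t\ge nt$ for $t\ge1$ and $n\ge3$, the conditional probability that some coordinate exceeds $\sqrt{2\gamma\log n}$ in absolute value is at most

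$$
\sum_{j:\Gamma_{jj}>0}n^{-\gamma/\Gamma_{jj}}\le\sum_{j:\Gamma_{jj}>0}\frac{\Gamma_{jj}}{n\gamma}\le\frac{p_0}n\to0.\qquad\square
$$

### Proof of Theorem 2

*Part (i).* Since $S_{jj}\le1$, (5) shows that $|\hat S_{jj}-S_{jj}|$ and $|\hat S_{jj}^{1/2}-S_{jj}^{1/2}|$ are both at most $\theta$. With Theorem 1(i), this gives $\|\hat L-L\|_{\max}=O_P(r_n)$.

Let $D=\max_j\sup_t|\tilde G_j(t)-G_j(t)|$. Apply Hoeffding's inequality at the points $G_j^{-1}(m/n)$, $0<m<n$, and use monotonicity elsewhere. This gives $\Pr(D>t+1/n)\le2nq_0e^{-2nt^2}$, so
$$D=O_P\big(\sqrt{\log(nq_0)/n}\big)=O_P(r_n).$$

By definition, $\tilde G_j(\hat Q_j-)\le\Phi(\hat L_j)\le\tilde G_j(\hat Q_j)$. As $G_j$ is continuous,

$$
|G_j(\hat Q_j)-\Phi(\hat L_j)|\le D. \tag{8}
$$

Since $G_j(Q_j)=\Phi(L_j)$, we obtain $|G_j(\hat Q_j)-G_j(Q_j)|\le D+\|\hat L-L\|_{\max}$, which proves (i).

*Part (ii).* We always have $Q_j\in\mathcal I_j$. If also $\hat Q_j\in\mathcal I_j$, then $M|\hat Q_j-Q_j|\le|G_j(\hat Q_j)-G_j(Q_j)|$. It remains to show that, with probability tending to one, $\hat Q_j\in\mathcal I_j$ for all $j$. Let $b=1+|\Phi^{-1}(\tau)|$ and $T=\{j:|L_j|>b\}$.

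If $j\notin T$ and $\hat Q_j\notin\mathcal I_j$, then
$$|G_j(\hat Q_j)-G_j(Q_j)|\ge\Phi(2l_j)-\Phi(l_j)\ge c_n\phi(2b)\gg r_n.$$
By (i), the probability that such a $j$ exists tends to zero.

Now let $j\in T$, so that $l_j>1$. We may assume $\|\hat L-L\|_{\max}\le1/3$, and then $|\hat L_j|\le4l_j/3$. If $\hat Q_j\notin\mathcal I_j$, then at one endpoint of $\mathcal I_j$,

$$
|\tilde G_j-G_j|\ge\Phi(2l_j)-\Phi(4l_j/3)\ge(\sqrt2-4/3)\,\phi(\sqrt2\,l_j)=ce^{-l_j^2}. \tag{9}
$$

Given $z$, the variance of $\tilde G_j$ at either endpoint is at most $\Phi(-2l_j)/n\le e^{-2l_j^2}/n$. By Chebyshev's inequality, (9) has conditional probability at most $C/n$. So it occurs for some $j\in T$ with probability at most $C\,\mathbb E|T|/n$.

Finally, $j\in T$ implies $|\mu_j|>1$, and $\operatorname{Cov}(\mu)\preceq\Sigma_{yy}$ has rank at most $\min(p_0,q_0)$. Hence
$$\mathbb E|T|\le\operatorname{tr}\operatorname{Cov}(\mu)\le\min(p_0,q_0)/\varepsilon_0=o(n).\qquad\square$$

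### Proof of Theorem 3

We replace Lemma 1 by a pointwise bound of the kind used by Zhao & Wegkamp (2014). Let $u=F_k(z_k)$, $v=\tilde F_k(z_k)$ and $\bar u=\min(u,1-u)$. Mills' inequality, $\Phi(-t)\ge\phi(t)/(2t)$ for $t\ge1$, gives $\bar u\ge n^{\kappa-1}/\log n$ for large $n$.

The multiplicative Chernoff bound states that $\Pr(|v-u|>\eta\bar u)\le2e^{-n\bar u\eta^2/3}$ for $0<\eta\le1$. Take $\eta=Ka_n$ with $K$ a large constant, so that $\eta\le1/2$ eventually. With probability at least $1-2p_0^{1-K^2/3}$, we have $|v-u|\le\eta\bar u$ for all $k$. On this event Winsorization is inactive, and $v(1-v)\ge u(1-u)/4\ge\bar u/8$. By (4), $w_k^2\le8\pi\eta^2$.

Thus $\|w\|_{\max}=O_P(a_n)$, and Theorem 1 follows from (3) and (5)–(7). The proof of Theorem 2 is unchanged through (9), which gives (i) and the restricted form of (ii). Under the last hypothesis, $D=o_P(e^{-\|L\|_{\max}^2})$. Then, with probability tending to one, (9) occurs for no $j\in T$. $\square$

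## Appendix B: Counterexamples

### Proof of Proposition 1

We take $\tau=1/2$ throughout, so that $L=\mu$.

**(i)** Let $f$ be the identity, $\Sigma_{zz}=\Sigma_{yy}=I$ and $\Sigma_{yz}=\rho I$, where $\rho>0$ and $10\rho^2<\beta-(1-\kappa)$. Take any $\hat\Sigma$ with $\xi_{n,p}=\sqrt{(\log n)/n}$, for instance $\Sigma$ itself. Then $r_n=n^{-\kappa/2+o(1)}$.

Let $z_J$ be the smallest coordinate of $z$, and put $U=\Phi(z_J)$. With probability tending to one,
$$n^{-\beta}/\log n\le U\le n^{-\beta}\log n,\qquad \|z\|_{\max}\le\sqrt{2\log n},\qquad M\ge cn^{-4\rho^2}.$$

Given $z$, the count $n\tilde F_J(z_J)$ is $\mathrm{Bin}(n,U)$. By the central limit theorem, it exceeds $nU+\sqrt{nU}$ with probability tending to $\Phi(-1)$. Mills' inequality gives $(\Phi^{-1})'\ge c/(U\sqrt{\log n})$ on $[U,2U]$, so in that event $w_J\ge n^{-(1-\beta)/2-o(1)}$.

By (7), $\hat L_J-L_J=\rho w_J+O_P(n^{-1/2}\log n)$. Also $\phi(L_J)\ge cn^{-\rho^2}$ and $D=O_P(\sqrt{(\log n)/n})$. Hence (8) gives, with probability bounded away from zero,

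$$
|\hat Q_J-Q_J|\ge\Phi(\hat L_J)-\Phi(L_J)-D\ge n^{-\rho^2-(1-\beta)/2-o(1)}.
$$

On this event $M|\hat Q_J-Q_J|/r_n\ge n^{(\beta-1+\kappa-10\rho^2)/2-o(1)}\to\infty$.

**(ii)** Let $f$ be the identity, $p_0=n^4$, $q_0=1$ and $\Sigma_{zz}=I$, and let every entry of $\Sigma_{yz}$ equal $1/(2n^2)$. The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$. Put $s_k=-\operatorname{sign}(x_{1k})$. Let $\hat\Sigma$ agree with $\Sigma$, except that $\hat\Sigma_{zz}^{-1}=\operatorname{diag}(1+s_k/\sqrt n)$. Then (C1) holds with $\xi_{n,p}=n^{-1/2}$, and

$$
\hat L-L=\frac1{2n^2}\sum_{k=1}^{n^4}\Big\{w_k+\frac{s_k\hat g_k(z_k)}{\sqrt n}\Big\}.
$$

The summands are independent. By Lemma 1 and (3), the variance of $\hat L-L$ is $O((\log n)/n)$. By symmetry, $\mathbb Ew_k=0$.

Moving $x_{1k}$ from $|x_{1k}|$ to $-|x_{1k}|$ never lowers $\hat g_k(z_k)$. It raises it by at least $1/n$ when $|z_k|<|x_{1k}|$, an event of probability $1/2$. Hence $\mathbb E[s_k\hat g_k(z_k)]\ge1/(4n)$ and $\mathbb E(\hat L-L)\ge\sqrt n/8$.

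With probability tending to one, $\hat Q_1$ is therefore the sample maximum, which diverges. But $Q_1$ and $1/M$ are $O_P(1)$, and $r_n\to0$.

**(iii)** Let $\hat\Sigma=\Sigma=I$, $p_0=2$ and $q_0=n^{3n}$, with standard Cauchy responses. Then $Q_j=0$, $M\ge c$ and $r_n=O(\sqrt{\log n})$. All $n$ observations of a given response exceed $n^2$ with probability at least $(4n^2)^{-n}$. The responses are independent and $q_0(4n^2)^{-n}\to\infty$. So $\max_j\hat Q_j\ge n^2$ with probability tending to one.

**(iv)** Let $\hat\Sigma=\Sigma=I$, $p_0=q_0=2$ and $\psi_j(t)=(1-1/n)\phi(t)+n\phi(n^2t)$. Then $Q_j=0$, $\mathcal I_j=\{0\}$ and $M\ge n\phi(0)$. With probability at least $(1-2/n)^n$, no observation of the first response lies in $[-1/n,1/n]$. In that event $M|\hat Q_1-Q_1|\ge\phi(0)$, although $r_n\to0$. $\square$
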